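# The Optimal Error Constant for Convex Upper Bounds on the Log-Partition Function of Binary Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex, polynomial-time upper bounds on the log-partition function of an Ising model. El Ghaoui's cardinality bound has error at most $2D$, where $D$ is the $l_1$-distance from the parameter matrix to the class of standard (mean field) Ising models. We determine the best constant that can replace 2. It is the maximum $\kappa\approx0.0569$ of an explicit one-parameter family of Gaussian probabilities. For each fixed $\epsilon>0$, we construct a convex upper bound, computable in deterministic polynomial time, whose error is at most $(\kappa+\epsilon)D$ for every model, with no additive term. Under the Unique Games Conjecture, any constant below $\kappa$ is NP-hard to achieve, even without convexity. The new bound is never larger than the cardinality bound or the log-determinant bound of Wainwright and Jordan.

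## 1 Introduction

### 1.1 Problem statement

A symmetric $n\times n$ matrix $Q$ defines an Ising model on $\{0,1\}^n$, with log-partition function

$$Z(Q)=\log\sum_{x\in\{0,1\}^n}\exp[x^TQx].$$

This function is NP-hard to compute. To fit the model to data, one would like to replace it by an upper bound that is convex, tractable and accurate.

Following El Ghaoui [6], call a model *standard* if $Q=\mu I+\lambda\mathbf 1\mathbf 1^T$, and set

$$D_{\rm st}(Q)=\min_{\mu,\lambda}\|Q-\mu I-\lambda\mathbf 1\mathbf 1^T\|_1 .$$

The main theorem of [6] provides a convex, polynomial-time *cardinality bound* such that

$$0\le Z_{\rm card}(Q)-Z(Q)\le 2D_{\rm st}(Q).\tag{1}$$

We ask how small the constant in (1) can be made by any polynomial-time upper bound.

### 1.2 Prior work

Other convex upper bounds include the log-determinant bound of Wainwright and Jordan [19] and the quantum entropy bound of Beyler and Bach [5]. Risteski [18] and Jain, Koehler and Risteski [10] obtained error guarantees from convex hierarchies. In time $n^{O(r)}$, the error in [10] is $O(n\|J\|_F/\sqrt r+r)$ for an interaction matrix $J$. This is strong for dense models, but for sparse ones it can far exceed $\|J\|_1$. Li and Risteski [13] approximate the log-partition function of zero-field models within a factor $O(\log n)$. Much more accurate algorithms exist under spectral assumptions [12, 14]. To our knowledge, the best constant in (1) has not been determined.

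We borrow several ideas. Rounding by Gaussian thresholds goes back to Goemans and Williamson [8], and its use to produce distributions of high entropy to [13]. Raghavendra and Tan [17] treat a cardinality constraint of linear size by combining marginal-preserving thresholds with conditioning; see also [3]. Binary entropies are bounded through mean squared prediction errors by Ordentlich and Shayevitz [16].

Our lower bound rests on a reduction of Austrin, Khot and Safra [1], in the form given by Austrin and Stanković [2]. The latter authors found numerically that its multiplicative hardness ratios match the algorithm of [17]. For the additive problem considered here, we prove an exact match.

### 1.3 Main results and outline

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For standard normal variables $g_1,g_2$ with correlation $\rho$, write

$$\Gamma_\rho(a,b)=\mathbf{Prob}\big(g_1\le\Phi^{-1}(a),\ g_2\le\Phi^{-1}(b)\big).$$

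The answer to our question is

$$\kappa:=\max_{0\le q\le1/2}\ \Gamma_{-q/(1-q)}(q,q).\tag{2}$$

We prove that $0.056<\kappa<0.058$. Numerically $\kappa\approx0.0569$, about 35 times smaller than the constant in (1).

In section 2 we construct a convex bound $Z_\epsilon$ with error at most $(\kappa+\epsilon)D_{\rm st}(Q)$. There are three difficulties. Since $\lambda$ is unrestricted, the rounding must end at an exact cardinality, however small. Since $D_{\rm st}$ may be tiny, no additive loss is allowed. Finally, the worst case of the rounding must be identified exactly.

Section 3 shows that $\kappa$ is optimal. Section 4 treats maximum-likelihood fitting, and section 5 compares $Z_\epsilon$ with the earlier bounds. The appendices prove the supporting estimates.

The running time has exponent $O(\epsilon^{-5})$. The result therefore locates the limit of polynomial-time methods, and is not a practical replacement for $Z_{\rm card}$.

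**Notation.** We write $\|R\|_1=\sum_{i,j}|R_{ij}|$ and $\|R\|_{\rm off}=\sum_{i\ne j}|R_{ij}|$, and $d(X)$ for the diagonal of $X$. The slice $\Delta_k=\{x\in\{0,1\}^n:\mathbf 1^Tx=k\}$ has $c_k=\binom nk$ elements and uniform distribution $u_k$. We set $Z_k(Q)=\log\sum_{x\in\Delta_k}\exp[x^TQx]$. Entropy, in nats, is denoted $H$, and $h$ is the binary entropy function.

The Gibbs principle states that $Z(Q)$ is the maximum of $\mathbf E_p\,x^TQx+H(p)$ over distributions $p$ on $\{0,1\}^n$. The same holds for $Z_k(Q)$, with $p$ supported on $\Delta_k$.

## 2 The Conditioned Cardinality Bound

### 2.1 The pivot bound

We start with a simpler bound that ignores cardinality. For a symmetric matrix $X$, put

$$\bar x=d(X),\qquad C=X-\bar x\bar x^T,\qquad v_i=C_{ii}=\bar x_i(1-\bar x_i).$$

Let $\mathcal M$ be the compact convex set of matrices $X$ such that

$$C\succeq0,\qquad \max(0,\bar x_i+\bar x_j-1)\le X_{ij}\le\min(\bar x_i,\bar x_j)\quad\text{for all }i,j.$$

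It contains the second-moment matrix of every binary distribution.

The Cholesky pivots of $C$ are

$$\delta_i(X)=\min\{a^TCa:\ a_i=1,\ a_j=0\text{ for }j>i\}\in[0,v_i].$$

They are concave and upper semicontinuous in $X$, because $a^TCa=a^TXa-(a^T\bar x)^2$. Define $f$ on $[0,1/4]$ by $f(p(1-p))=h(p)$. This function is increasing and concave (appendix A). Hence

$$H_{\rm piv}(X):=\sum_{i=1}^nf(\delta_i(X))$$

is concave and upper semicontinuous.

Let $x$ have distribution $p$ and second-moment matrix $X$, and put $P_i=\mathbf E(x_i\mid x_1,\dots,x_{i-1})$. The best predictor of $x_i$ is at least as good as the best affine one, so $\mathbf EP_i(1-P_i)\le\delta_i(X)$. The chain rule and Jensen's inequality give

$$H(p)=\sum_i\mathbf Ef(P_i(1-P_i))\le H_{\rm piv}(X).\tag{3}$$

Conversely, given $X\in\mathcal M$, draw $g\sim N(0,C)$. Let $y_i$ be the indicator of $g_i\le\sqrt{v_i}\,\Phi^{-1}(\bar x_i)$, with $y_i=\bar x_i$ when $v_i=0$. We call $y$ the *rounding* of $X$. It satisfies $\mathbf Ey=\bar x$ and

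$$H(y)\ge H_{\rm piv}(X),\tag{4}$$

$$|\mathbf{Cov}(y_i,y_j)|\le\min\Big\{|C_{ij}|,\ \ 2|C_{ij}|(v_iv_j)^{1/4}+\frac{C_{ij}^2}{\sqrt{v_iv_j}}\Big\}\quad\text{if }v_iv_j>0,\tag{5}$$

$$|\mathbf Ey_iy_j-X_{ij}|\le\kappa.\tag{6}$$

The auxiliary inequalities (4) and (5) are proved in appendix A. The sharp estimate (6) is proved in appendix B.

By (4) and (6), every symmetric $R$ satisfies

$$\mathbf{Tr}RX+H_{\rm piv}(X)\le\mathbf E\,y^TRy+H(y)+\kappa\|R\|_{\rm off}.\tag{7}$$

Define the *pivot bound* by

$$Z_{\rm piv}(Q)=\max_{X\in\mathcal M}\ \mathbf{Tr}QX+H_{\rm piv}(X).$$

From (3), (7) and the Gibbs principle, $0\le Z_{\rm piv}(Q)-Z(Q)\le\kappa\|Q\|_{\rm off}$. This estimate charges for the term $\lambda\mathbf 1\mathbf 1^T$, so it can be arbitrarily worse than (1). We now remove that charge.

### 2.2 The conditioned cardinality bound

Fix a rational $\epsilon\in(0,1]$. For $n<50$ we set $Z_\epsilon=Z$. Otherwise put

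$$L=\lceil(12/\epsilon)^4\rceil,\qquad B=\lceil2(L+1)/\epsilon\rceil\,\lceil\log_2(n+1)\rceil .$$

We bound each $Z_k$ by a function $U_k$. For $k=0$ and $k=n$ the slice is one point, and we take $U_k=Z_k$.

Let $0<k<n$ and $m=\min(k,n-k)$. Put $z=x$ if $k\le n/2$, and $z=\mathbf 1-x$ otherwise, so that $\mathbf 1^Tz=m$ on $\Delta_k$. For a sequence of indices $\tau=(j_1,\dots,j_\ell)$, possibly empty and with repetitions allowed, write $|\tau|=\ell$ and $z_\tau=z_{j_1}\cdots z_{j_\ell}$.

Let $\mathcal V$ be the space of functions on $\Delta_k$ given by polynomials of degree at most $L+2$. Let $\mathcal E_k$ be the set of linear functionals $\mathcal L$ on $\mathcal V$ such that

$$\mathcal L(1)=1,\qquad\mathcal L(z_\tau a^2)\ge0,\qquad\mathcal L\big(z_\tau1_{\{x_i=\alpha,\,x_j=\beta\}}\big)\ge0\tag{8}$$

for all $|\tau|\le L$, all affine functions $a$, all $i,j$, and all $\alpha,\beta\in\{0,1\}$. Expectation under any distribution on $\Delta_k$ belongs to $\mathcal E_k$. For $\mathcal L\in\mathcal E_k$, define

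$$X=\mathcal L(xx^T),\qquad q_\tau=m^{-|\tau|}\mathcal L(z_\tau),\qquad X_\tau=\mathcal L(z_\tau xx^T)/\mathcal L(z_\tau).$$

If $q_\tau=0$, then (8) forces $\mathcal L(z_\tau xx^T)=0$, and we omit $\tau$ from all sums. Otherwise $X_\tau\in\mathcal M$, $\mathbf{Tr}X_\tau=k$ and $\mathbf 1^TX_\tau\mathbf 1=k^2$.

Write

$$\langle F_\tau\rangle=\frac1L\sum_{|\tau|<L}q_\tau F_\tau .$$

Since $\sum_{|\tau|=\ell}z_\tau=m^\ell$ on $\Delta_k$, this is a probability average, and $\langle X_\tau\rangle=X$.

Besides $H_{\rm piv}$, we use two further entropy bounds. The first is

$$H_{\rm cond}(\mathcal L)=L\log n+\langle H_{\rm piv}(X_\tau)\rangle .$$

It is concave, since each term $q_\tau H_{\rm piv}(X_\tau)$ is a perspective of a concave function.

To check its validity, take $\mathcal L=\mathbf E_p$. Draw $x\sim p$, and then draw $\ell$ independent uniform indices from $\{j:z_j=1\}$. The resulting sequence $\tau$ has probability $q_\tau$, and $X_\tau$ is the conditional second-moment matrix. By (3),

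$$H(p)\le H(\tau)+H(x\mid\tau)\le\ell\log n+\sum_{|\tau|=\ell}q_\tau H_{\rm piv}(X_\tau).$$

Averaging over $\ell<L$ gives $H(p)\le H_{\rm cond}(\mathbf E_p)$.

The second entropy bound serves models close to the standard class. Appendix C constructs a convex function $G_k$ on the ball $\|R\|_1\le B$, computable in polynomial time, such that

$$Z_k(R)\le G_k(R)\le Z_k(R)+\epsilon\|R\|_1/n.\tag{9}$$

Set

$$H_{\rm loc}(X)=\min_{\|R\|_1\le B}\ G_k(R)-\mathbf{Tr}RX .$$

This is concave. By the Gibbs principle, it bounds the entropy of every distribution on $\Delta_k$ with second-moment matrix $X$.

The *conditioned cardinality bound* is

$$Z_\epsilon(Q):=\log\sum_{k=0}^n\exp U_k(Q),$$

where, for $0<k<n$,

$$U_k(Q):=\max_{\mathcal L\in\mathcal E_k}\ \mathbf{Tr}QX+\min\{H_{\rm piv}(X),\,H_{\rm cond}(\mathcal L),\,H_{\rm loc}(X)\}.\tag{10}$$

All three entropy bounds are valid, so $U_k\ge Z_k$ and $Z_\epsilon\ge Z$. Each $U_k$ is a maximum of affine functions of $Q$, so $Z_\epsilon$ is convex. Problem (10) is a concave maximization of polynomial size, and appendix D verifies that it can be solved in polynomial time.

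### 2.3 Quality analysis

Fix $\mu,\lambda$, and let $R=Q-\mu I-\lambda\mathbf 1\mathbf 1^T$. Replacing $Q$ by $R$ lowers both $U_k$ and $Z_k$ by $\mu k+\lambda k^2$. It is thus enough to estimate $U_k(R)-Z_k(R)$ for $0<k<n$. Fix $\mathcal L\in\mathcal E_k$.

**Conditioning reduces the covariances.** Let $C^\tau$ be the covariance matrix associated with $X_\tau$, and let $\zeta^\tau=\mathcal L(z_\tau z)/\mathcal L(z_\tau)$. Then $\zeta^\tau\in[0,1]^n$, $\mathbf 1^T\zeta^\tau=m$ and $C^\tau\mathbf 1=0$. Define

$$A_\tau=\sum_{i,j}(C^\tau_{ij})^2/\zeta^\tau_j,$$

omitting the indices with $\zeta_j^\tau=0$, whose columns in $C^\tau$ vanish.

Appending an index $j$ to $\tau$ gives

$$q_{\tau j}=q_\tau\zeta^\tau_j/m,\qquad\zeta^{\tau j}_i=\zeta_i^\tau+C^\tau_{ij}/\zeta^\tau_j .$$

We expand the square of the second identity. The cross term vanishes because $C^\tau\mathbf 1=0$, leaving

$$\sum_jq_{\tau j}\|\zeta^{\tau j}\|_2^2=q_\tau\big(\|\zeta^\tau\|_2^2+A_\tau/m\big).$$

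All these squared norms lie in $[0,m]$. Summing over $|\tau|<L$ and telescoping gives

$$\langle A_\tau\rangle\le m^2/L.\tag{11}$$

**The rounded cardinality concentrates.** Let $y$ be the rounding of $X_\tau$ and $K_\tau=\mathbf 1^Ty$, so that $\mathbf EK_\tau=k$. We drop $\tau$ for the moment, and bound $\mathbf{Var}K$ by summing (5). Indices with $v_i=0$ contribute nothing.

At most $2m$ indices have $\zeta_i>1/2$. By the first bound in (5) and the Cauchy–Schwarz inequality, the pairs involving such an index contribute at most

$$2\sum_{i:\,\zeta_i>1/2}\ \sum_j|C_{ij}|\le2\sqrt A\,\Big(2m\sum_j\zeta_j\Big)^{1/2}=2\sqrt2\,m\sqrt A .$$

The other indices satisfy $\zeta_i/2\le v_i\le\zeta_i$. For pairs of these, put $b_{ij}=|C_{ij}|(\zeta_i\zeta_j)^{-1/4}$. The inequality $2(\zeta_i\zeta_j)^{-1/2}\le\zeta_i^{-1}+\zeta_j^{-1}$ gives $\sum b_{ij}^2\le A$. By the second bound in (5), these pairs contribute at most

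$$2\sum b_{ij}\sqrt{\zeta_i\zeta_j}+2\sum b_{ij}^2\le2m\sqrt A+2A .$$

Thus $\mathbf{Var}K\le5m\sqrt A+2A$. With (11) and Jensen's inequality,

$$\big\langle\mathbf E|K_\tau-k|\big\rangle\le m\big(5L^{-1/2}+2L^{-1}\big)^{1/2}\le3mL^{-1/4}.\tag{12}$$

The right side is proportional to $m$, which lets a single value of $L$ serve every slice.

**Returning to the slice.** Put

$$F_j=Z_j(R)-\log c_j=\log\mathbf E_{u_j}\exp[x^TRx].$$

Draw $x\sim u_j$, and obtain $x'\sim u_k$ by deleting or adding $|j-k|$ uniformly chosen ones. Given $x$, a coordinate changes with probability at most $(j-k)/j$ if $j>k$, and at most $(k-j)/(n-j)$ if $j<k$. Both are at most $|j-k|/m$. Hence

$$\mathbf E(x'^TRx'\mid x)\ge x^TRx-2\|R\|_1|j-k|/m .$$

Conditional Jensen's inequality then gives $F_j\le F_k+2\|R\|_1|j-k|/m$.

The sequence $\log c_j$ is concave and $\mathbf EK=k$, so $\mathbf E\log c_K\le\log c_k$. Applying the Gibbs principle to the law of $y$ given $K$, we find

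$$\mathbf E\,y^TRy+H(y)\le H(K)+\mathbf EZ_K(R)\le\log(n+1)+Z_k(R)+\frac{2\|R\|_1}{m}\,\mathbf E|K-k|.\tag{13}$$

**Combining the estimates.** Apply (7) and (13) to each $X_\tau$, average, and use (12):

$$\mathbf{Tr}RX+H_{\rm cond}(\mathcal L)\le Z_k(R)+\kappa\|R\|_{\rm off}+6L^{-1/4}\|R\|_1+(L+1)\log(n+1).$$

If $\|R\|_1\ge B$, each of the last two terms is at most $\epsilon\|R\|_1/2$, by the choice of $L$ and $B$. If $\|R\|_1\le B$, we use (9) instead:

$$\mathbf{Tr}RX+H_{\rm loc}(X)\le G_k(R)\le Z_k(R)+\epsilon\|R\|_1/n .$$

These estimates hold for all $\mathcal L$, and $Z_\epsilon-Z\le\max_k(U_k-Z_k)$. We have proved the following.

**Theorem 1 (Conditioned cardinality bound).** *Fix a rational $\epsilon\in(0,1]$. The function $Z_\epsilon$ is convex. For rational $Q$, it can be computed within $2^{-b}$ in deterministic time polynomial in $n$, $b$ and the bit size of $Q$. For all $Q,\mu,\lambda$, with $R=Q-\mu I-\lambda\mathbf 1\mathbf 1^T$,*

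$$0\le Z_\epsilon(Q)-Z(Q)\le\kappa\|R\|_{\rm off}+\epsilon\|R\|_1 .$$

*In particular,*

$$0\le Z_\epsilon(Q)-Z(Q)\le(\kappa+\epsilon)\,D_{\rm st}(Q).$$

*If $D_{\rm st}(Q)\le\epsilon^{-1}\log n$, the error is at most $\epsilon D_{\rm st}(Q)/n$.*

## 3 Optimality of the Constant

### 3.1 A hard family of graphs

Consider multigraphs with vertex weights and edge weights, each summing to one. Write $w(S)$ for the weight of a vertex set, and $w(S,S)$ for the weight of the edges inside it. We use the following case of [2, Theorem 3.1], which goes back to [1].

Fix a rational $q\in(0,1/2)$ and $\xi>0$, and let $\rho=-q/(1-q)$. Under the Unique Games Conjecture [11], it is NP-hard to distinguish between the following cases:

- **(a)** some set $S$ has $w(S)=q$ and $w(S,S)\le\xi$;
- **(b)** every set $S$ has $w(S,S)\ge\Gamma_\rho(w(S),w(S))-\xi$.

In [2], case (a) is expressed as a cut of weight at least $2q-2\xi$. This is equivalent, since $w(S)=w(S,S)+\frac12w(S,S^c)$ in their graphs. The weights in their construction are rational, and the vertex weights have a polynomially bounded common denominator [2, equation (2)].

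### 3.2 Reduction to the log-partition function

Let $0\le c<\kappa$ and $s>0$. Suppose an algorithm returns a value $U(Q)$ with

$$0\le U(Q)-Z(Q)\le cD_{\rm st}(Q)+n^s.\tag{14}$$

By (2) and continuity, we can choose rational $q$ and $\xi$ such that $\Gamma:=\Gamma_\rho(q,q)>c+3\xi$.

Given a graph as above, let $n$ be a polynomially bounded common denominator of $q$ and the vertex weights. Put $k=qn$. Replace each vertex $a$ by a block of $nw(a)$ binary variables, and let $p_a(x)$ be their average.

Let $S_x$ be the random set containing each vertex $a$ independently with probability $p_a(x)$. An edge $e$ between distinct vertices $a,b$ contributes $w(e)p_ap_b$ to $\mathbf Ew(S_x,S_x)$, and a loop at $a$ contributes $w(e)p_a$. Therefore

$$\mathbf Ew(S_x,S_x)=x^TWx$$

for a symmetric, entrywise nonnegative matrix $W$ with $\|W\|_1=1$.

In case (a), some $x\in\Delta_k$ has $x^TWx\le\xi$. For case (b), note that $r\mapsto\Gamma_\rho(r,r)$ is convex, since its derivative

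$$2\Phi\Big(\Phi^{-1}(r)\sqrt{(1-\rho)/(1+\rho)}\Big)$$

is increasing. As $\mathbf Ew(S_x)=q$ on $\Delta_k$, Jensen's inequality gives $x^TWx\ge\Gamma-\xi$ throughout $\Delta_k$.

Choose a polynomially bounded integer $M>(n+n^s)/\xi$, and set

$$Q=-M(W+\mathbf 1\mathbf 1^T-2kI).$$

Then $D_{\rm st}(Q)\le M$, and

$$x^TQx=Mk^2-M\big(x^TWx+(\mathbf 1^Tx-k)^2\big).$$

In case (a), $U(Q)\ge Z(Q)\ge Mk^2-M\xi$. In case (b), the expression in parentheses is at least $\Gamma-\xi$ for every binary $x$, so

$$U(Q)\le Mk^2-M(\Gamma-\xi)+n\log2+cM+n^s<Mk^2-M\xi .$$

The algorithm thus distinguishes the two cases.

**Theorem 2 (Optimality).** *Assume the Unique Games Conjecture. For every $0\le c<\kappa$ and $s>0$, it is NP-hard to compute a value satisfying (14).*

A proof of the conjecture has been released in the preprint [15]. With that result, Theorems 1 and 2 show that $\kappa$ is the infimum of the constants achievable in polynomial time, unless P = NP. Theorem 1 uses no complexity assumption.

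## 4 The Pseudo Maximum-Likelihood Problem

Let $S$ be a rational empirical second-moment matrix. For rational $r,r'>0$, consider

$$\min_Q\ Z_\epsilon(Q)-\mathbf{Tr}QS\ :\ D_{\rm st}(Q)\le r,\ \ \|Q\|_1\le r'.$$

This is a convex problem, solvable in polynomial time by the principle stated in appendix D. On the feasible set, its objective exceeds the negative log-likelihood $Z(Q)-\mathbf{Tr}QS$ by an amount in $[0,(\kappa+\epsilon)r]$. Its minimizer is therefore $(\kappa+\epsilon)r$-suboptimal for the exact problem, whereas (1) guarantees $2r$. For $r\le\epsilon^{-1}\log n$, the loss is at most $\epsilon r/n$.

## 5 Links with the Earlier Bounds

### 5.1 The cardinality bound

The bound of [6] is $Z_{\rm card}(Q)=\log\sum_kc_k\exp\psi_k(Q)$, where

$$\psi_k(Q)=\max\{\mathbf{Tr}QX:\ X\succeq d(X)d(X)^T,\ \mathbf{Tr}X=k,\ \mathbf 1^TX\mathbf 1=k^2\}.$$

Every $X$ arising in (10) is feasible here, and $H_{\rm loc}(X)\le G_k(0)=\log c_k$. Hence $Z_\epsilon\le Z_{\rm card}$.

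A sharper analysis of $Z_{\rm card}$ could not have reached $\kappa$. Take $Q=t(e_1e_2^T+e_2e_1^T)$ with $t>0$. Then $D_{\rm st}(Q)\le2t$, and $\psi_k(Q)\ge2t$ for $k\ge2$. As $n\to\infty$, the error is at least $2t-\log((3+e^{2t})/4)-o(1)$. Letting $t\to0$ shows that the constant for $Z_{\rm card}$ is at least $3/4$.

### 5.2 The log-determinant bound

In the form used in [6], the bound of [19] is

$$Z_{\rm ld}(Q)=\max_{X\succeq d(X)d(X)^T}\ \mathbf{Tr}QX+\frac n2\log(2\pi e)+\frac12\log\det\Big(C+\frac1{12}I\Big).$$

The determinant is the product of the pivots of $C+I/12$. By the variational definition of pivots, the $i$-th is at least $\delta_i(X)+1/12$.

On $[0,1/4]$, the chord bound for the logarithm gives

$$\tfrac12\log\big(2\pi e(\delta+\tfrac1{12})\big)\ge\tfrac12\log(\pi e/6)+4\delta\log2\ge0.176+4\delta\log2 .$$

The tangent to $f$ at $0.09$, where $f=h(0.1)$ and $f'=(\log9)/0.8$, gives $f(\delta)\le0.078+4\delta\log2$. Consequently $Z_{\rm piv}\le Z_{\rm ld}-0.09n$.

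Each $U_k$ is at most $Z_{\rm piv}$, so $Z_\epsilon\le Z_{\rm piv}+\log(n+1)$. Finally, $\log(n+1)\le0.09n$ for $n\ge50$.

### 5.3 Summary of comparison results

**Theorem 3 (Comparison).** *For every symmetric $Q$,*

$$Z(Q)\le Z_\epsilon(Q)\le\min\{Z_{\rm card}(Q),\,Z_{\rm ld}(Q)\}.$$

The corresponding comparison in [6] requires $\|Q\|_1\le0.08n$, and concerns a further relaxation of $Z_{\rm ld}$.

## A Entropy and Covariances of the Rounding

Symbols introduced in an appendix are local to it.

### A.1 Scalar estimates

Write $p=(1+\tanh\theta)/2$ and $v=p(1-p)=1/(4\cosh^2\theta)$. Dots denote derivatives in $\theta$, and formulas at $\theta=0$ are understood by continuity.

Since $h$ is an even analytic function of $1-2p$, the function $f$ is smooth on $(0,1/4]$. Differentiation gives

$$f'(v)=2Y,\qquad Y:=\theta\coth\theta=1+2\sum_{j\ge1}\frac{\theta^2}{\theta^2+j^2\pi^2}.$$

Thus $f$ is increasing and concave. Moreover,

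$$\chi(v):=-\frac{vf''(v)}{f'(v)}=\frac{\dot Y}{2\theta}=2\sum_{j\ge1}\frac{j^2\pi^2}{(\theta^2+j^2\pi^2)^2}$$

is increasing in $v$. The identity $h''(p)=-1/v$ becomes

$$(1-4v)\chi(v)+2v=1/f'(v).\tag{15}$$

Let $J(p)=\varphi(\Phi^{-1}(p))$, which satisfies $JJ''=-1$. We claim that

$$J(p)^2\le2v^2f'(v)\le2v^{3/2}.\tag{16}$$

The second inequality is $Y\le\cosh\theta$. For the first, put $N(p)=2v\sqrt Y$. Using $\dot p=2v$, $\dot v=-2v\tanh\theta$ and $\ddot Y=2(Y-1)/\sinh^2\theta$, we compute

$$-NN''=\frac{\dot Y^2}{4Y}-\frac{\ddot Y}2+\dot Y\tanh\theta+\frac{2Y}{\cosh^2\theta}=\frac{\dot Y^2}{4Y}+1+\frac{1-\theta/(\sinh\theta\cosh\theta)}{\sinh^2\theta}\ge1 .$$

Both $J$ and $N$ vanish at $p=0$ and $p=1$. At a positive maximum of $J-N$ we would have $-1/J=J''\le N''\le-1/N$, and hence $J\le N$, a contradiction. This proves (16).

### A.2 Proof of (5)

Expand each $y_i$ in the orthonormal Hermite polynomials of $g_i/\sqrt{v_i}$, with coefficients $a_{i,r}$. Then $\sum_{r\ge1}a_{i,r}^2=v_i$ and $|a_{i,1}|=J(\bar x_i)$. With $\rho=C_{ij}/\sqrt{v_iv_j}$,

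$$\mathbf{Cov}(y_i,y_j)=\sum_{r\ge1}\rho^ra_{i,r}a_{j,r}.$$

The Cauchy–Schwarz inequality gives the first bound in (5). For the second, apply (16) to the term $r=1$ and Cauchy–Schwarz to the remaining terms.

### A.3 Proof of (4)

We use a Brownian interpolation familiar from Gaussian isoperimetry [4]. Fix $s\in\mathbf R$ and $r\in(0,1]$, and let $W_t$ be a standard Brownian motion. For $0\le t\le1-r$, put

$$P_t=\Phi\Big(\frac{s-W_t}{\sqrt{1-t}}\Big),\qquad v=P_t(1-P_t),\qquad w=\frac{rv}{1-t}\le v .$$

Then $dP_t=-J(P_t)(1-t)^{-1/2}dW_t$. By Itô's formula, the drift of $f(w)$ is

$$\frac{wf'(w)}{1-t}\Big\{1-\frac{J(P_t)^2}{2v^2}\big[(1-4v)\chi(w)+2v\big]\Big\}.$$

It is nonnegative by $\chi(w)\le\chi(v)$, (15) and (16). Since $f$ is bounded, $f(w)$ is a submartingale. Comparing its two endpoints gives

$$\mathbf Eh(P_{1-r})\ge f\big(r\,\Phi(s)\Phi(-s)\big).$$

Suppose $\delta_i(X)>0$, and take $s=\Phi^{-1}(\bar x_i)$ and $r=\delta_i(X)/v_i$. Given $g_1,\dots,g_{i-1}$, the variable $g_i/\sqrt{v_i}$ is Gaussian with variance $r$, and its conditional mean has law $N(0,1-r)$. The conditional probability of $y_i=1$ therefore has the law of $P_{1-r}$. It follows that

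$$H(y_i\mid y_1,\dots,y_{i-1})\ge H(y_i\mid g_1,\dots,g_{i-1})\ge f(\delta_i(X)).$$

The same bound is trivial when $\delta_i(X)=0$. Summing over $i$ proves (4).

## B The Worst Pair of Moments

### B.1 A problem in three variables

Inequality (6) is immediate if $i=j$ or $v_iv_j=0$. Otherwise write

$$\bar x_i=\Phi(s),\qquad\bar x_j=\Phi(t),\qquad\sigma=\sqrt{v_iv_j},\qquad C_{ij}=\rho\sigma .$$

Complementing a variable preserves $\mathcal M$ and commutes with rounding, in law. By complementing and exchanging variables, we may assume that $\rho\ge0$, $s=u+w$ and $t=u-w$, with $u,w\ge0$.

Plackett's identity says that the derivative of $\Gamma_\rho$ in $\rho$ is the bivariate normal density. Together with the first bound in (5), it shows that the left side of (6) equals

$$\Lambda(u,w,\rho)=\rho\sigma-\int_0^\rho\gamma_r\,dr,\qquad\gamma_r=\frac{\exp\big(-\frac{u^2}{1+r}-\frac{w^2}{1-r}\big)}{2\pi\sqrt{1-r^2}} .$$

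With $\ell(s)=\log(\Phi(s)/\Phi(-s))$, the constraint $X_{ij}\le\bar x_j$ reads

$$\rho\le\exp\big(-[\ell(u+w)-\ell(u-w)]/2\big).\tag{17}$$

The function $\Lambda$ is continuous, and $0\le\Lambda\le\sigma\to0$ as $u+w\to\infty$. It therefore attains a maximum $\Lambda^*$ subject to (17). We show that $\Lambda^*=\kappa$.

### B.2 The extremal curve

Put $\Theta(w)=2\Phi(w)-1$ and $b=\sqrt{(1-\rho)/(1+\rho)}$. When $u=0$, constraint (17) becomes $\Theta(w)\le b^2$.

Consider the curve on which $u=0$ and equality holds. With $q=\Phi(-w)$, it has $\rho=q/(1-q)$ and $X_{ij}=q$. Hence

$$\Lambda=q-\Gamma_\rho(1-q,q)=\Gamma_{-\rho}(q,q).$$

The maximum along this curve is $\kappa$.

On the curve we also have $\Lambda=\int_\rho^1\gamma_r\,dr$. For $u=0$ and any $w$, the substitution $y=\sqrt{(1+r)/(1-r)}$ and the identity $\int_{-1}^1\gamma_r\,dr=\Phi(-w)$ express this integral as

$$T(w,b):=\frac1\pi\int_{1/b}^\infty\frac{e^{-w^2(1+y^2)/2}}{1+y^2}\,dy=\frac{\arctan b}\pi-\frac{\Theta(w)}2+\frac1\pi\int_0^{1/b}\frac{1-e^{-w^2(1+y^2)/2}}{1+y^2}\,dy.\tag{18}$$

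Since $\Theta(w)\le\sqrt{2/\pi}\,w$, points of the curve satisfy $w\ge w_0:=\sqrt{\pi/2}\,b^2$. Take $b=0.4$, so that $w^2/2>0.02$. Using $1-e^{-a}\ge a-a^2/2$, the last integral in (18) is at least

$$0.02\cdot2.5-0.0002\,(2.5+2.5^3/3)>0.0484 .$$

As $\arctan0.4>0.3805$, we obtain

$$\Lambda^*\ge\kappa>0.4289/\pi-0.08>0.056.\tag{19}$$

In particular, a maximizer has $0<\rho<1$, since $\rho=1$ forces $w=0$ and $\Lambda=0$.

### B.3 Every maximizer has $u=0$

Plackett's identity with equal thresholds gives

$$\Phi(s)\Phi(-s)=V(s^2),\qquad V(a)=\int_0^1\frac{e^{-a/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr .$$

Let $\nu=-V'/V$. Then $\nu(a)$ and $-\nu'(a)$ are the mean and variance of $1/(1+r)\in[1/2,1]$ under the normalized integrand. Direct integration gives $V(0)=1/4$ and $\nu(0)=2/\pi$. Thus, for $a\ge0$,

$$\tfrac12\le\nu\le\tfrac2\pi,\qquad0\le-\nu'\le(\nu-\tfrac12)(1-\nu)<0.05.\tag{20}$$

With $z=u^2+w^2=(s^2+t^2)/2$, it follows that

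$$\tfrac14e^{-2z/\pi}\le\sigma\le\tfrac14e^{-z/2}.\tag{21}$$

Also, $\ell'(s)=\varphi(s)/V(s^2)$ is even and nondecreasing in $|s|$, because $\nu\ge1/2$. Decreasing $u$ therefore preserves (17).

Suppose a maximizer has $u>0$. Then $\partial_u\Lambda\ge0$ there, which means

$$\beta\rho\sigma\le\int_0^\rho\frac{\gamma_r}{1+r}\,dr,\qquad\beta:=\frac{s\nu(s^2)+t\nu(t^2)}{2u}.\tag{22}$$

The number $\beta$ is the average of $(y\nu(y^2))'$ over $y\in[w-u,w+u]$. By (20), this derivative is at least $2/\pi-0.15y^2$. The average of $y^2$ is $w^2+u^2/3\le z$, so $\beta\ge2/\pi-0.15z$.

For $0\le r\le1/2$, (21) and $2/3>2/\pi$ give

$$\gamma_r\le\frac{e^{-2z/3}}{2\pi\sqrt{1-r^2}}\le\frac{2\sigma}{\pi\sqrt{1-r^2}} .$$

For $r\ge1/2$ we have $1/(1+r)\le2/3$. Since $\int_0^\rho\gamma_r\,dr=\rho\sigma-\Lambda^*$, the integral in (22) is at most

$$\frac23(\rho\sigma-\Lambda^*)+\frac{2\sigma}\pi\int_0^{1/2}\Big(\frac1{1+r}-\frac23\Big)\frac{dr}{\sqrt{1-r^2}} .$$

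The last term equals $\frac{2\sigma}\pi(1-3^{-1/2}-\pi/9)<0.047\sigma$. Combining these estimates with $\rho\le1$ and $2/3-2/\pi<0.031$, we get

$$\tfrac23\Lambda^*\le\sigma(0.078+0.15z)\le\tfrac14e^{-z/2}(0.078+0.15z)\le0.075\,e^{-0.74}<0.036 .$$

Hence $\Lambda^*<0.054$, which contradicts (19).

### B.4 Every maximizer lies on the curve

Now let $u=0$, and put $a=e^{-w^2/2}$. Then $\sigma\le a/4$ and $\gamma_r\ge a^{2/(1-r)}/(2\pi)$.

If $\rho\le0.45$, the average of $2/(1-r)$ over $[0,\rho]$ is at most $4\log2<3$. Jensen's inequality then gives

$$\Lambda\le\rho\Big(\frac a4-\frac{a^3}{2\pi}\Big)\le\frac{0.45}6\sqrt{\frac\pi6}<0.055 .$$

So a maximizer has $\rho>0.45$, and thus $b^2<0.38<\Theta(1/2)$. Since $\Theta(w)\le b^2$ and $\Theta$ is concave on $[0,\infty)$, we have $w\le4b^2/3$.

The substitution used in (18) yields

$$\partial_w\Lambda=\varphi(w)\big[\Theta(w/b)-(1+\rho)\Theta(w)\big].$$

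Let $g$ be standard normal, so that $\mathbf E(g^2\mid|g|\le w)\le w^2/3$. For every feasible $w>0$, Jensen's inequality gives

$$\frac{b\,\Theta(w/b)}{\Theta(w)}=\mathbf E\big(e^{-(b^{-2}-1)g^2/2}\ \big|\ |g|\le w\big)\ge e^{-(b^{-2}-1)w^2/6}\ge e^{-8b^2(1-b^2)/27}\ge e^{-2/27}.$$

On the other hand,

$$b(1+\rho)=\sqrt{1-\rho^2}\le e^{-\rho^2/2}<e^{-1/10}.$$

Therefore $\partial_w\Lambda>0$ for all feasible $w>0$, and the maximizer satisfies $\Theta(w)=b^2$. This proves $\Lambda^*=\kappa$, and with it (6).

### B.5 An upper estimate for $\kappa$

At the maximizer, $b<0.62$. The function $T$ decreases in $w$, so $\kappa\le T(w_0,b)$. In (18), use $\Theta(w_0)\ge b^2(1-w_0^2/6)$ and $1-e^{-a}\le a$. This gives

$$\kappa\le P(b):=\frac{\arctan b}\pi-\frac{b^2}2+\frac{b^3}4+\frac{\pi b^6}{24}.$$

The derivative $P'$ is convex for $b\ge0$, since $P'''\ge3/2-2/\pi>0$. Direct evaluation gives

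$$0<P'(0.4)<0.003,\qquad P'(0.41)<0,\qquad P'(0.62)<0,\qquad P(0.4)<0.0577 .$$

So the maximum of $P$ on $[0,0.62]$ lies in $[0.4,0.41]$, where $P'<0.003$. We conclude that $\kappa<0.058$.

## C A Convex Surrogate near the Origin

We construct the function $G_k$ of (9). The idea is to replace $u_k$ by a signed measure of polynomial support, and then restore convexity with a small quadratic term. Put $\gamma=\epsilon/(4n^3B)$ and $\eta=\gamma3^{-B}/4$.

### C.1 A signed quadrature

We use the following result of [7]. Given $n$, $t$, $\eta'>0$ and a rational $p\in[0,1]$, one can construct a multiset $\Omega\subseteq\{0,1\}^n$ on which every pattern of at most $t$ coordinates has frequency within $\eta'$ of its probability under independent Bernoulli($p$) variables. The construction is deterministic, and takes time polynomial in $n$, $2^t$, $1/\eta'$ and the bit size of $p$.

Let $t=2N+4$, with $N$ and $\eta'$ to be chosen. For $j=0,\dots,t$, let $\Omega_j$ be such a multiset for $p=j/t$.

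Under $u_k$, a product of $d$ distinct coordinates has mean $\alpha_d=\binom kd/\binom nd\in[0,1]$. Set $\alpha_d=0$ for $d>n$. Define $\omega_j$ by expanding the Lagrange polynomial

$$\prod_{0\le i\le t,\ i\ne j}\frac{tp-i}{j-i}$$

and replacing each power $p^d$ by $\alpha_d$. Interpolation, and a bound on the coefficients of this polynomial, give

$$\sum_j\omega_j(j/t)^d=\alpha_d\quad(0\le d\le t),\qquad\sum_j|\omega_j|\le\sum_j\frac{(2t)^t}{j!\,(t-j)!}=\frac{(4t)^t}{t!}\le11^t .$$

The functional $\hat{\mathbf E}=\sum_j\omega_j\mathbf E_{\Omega_j}$ satisfies $\hat{\mathbf E}1=1$. It differs from $\mathbf E_{u_k}$ by at most $11^t\eta'$ on monomials of degree at most $t$, and by at most $12^t$ on every monomial.

For symmetric $R,V$ with $\|R\|_1\le B$ and $\|V\|_1\le1$, and for $j=0,1,2$, let

$$a_j=\mathbf E_{u_k}\big[(x^TVx)^je^{x^TRx}\big].$$

Define $\hat a_j$ in the same way with $\hat{\mathbf E}$. The polynomial $(x^TVx)^j(x^TRx)^r$ has degree at most $2r+4$, and its coefficients have absolute sum at most $B^r$. Expanding the exponential, we obtain

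$$|\hat a_j-a_j|\le11^t\eta'e^B+12^t\sum_{r>N}\frac{B^r}{r!}\le11^t\eta'e^B+12^4\,2^{-N}e^{288B}.$$

This is at most $\eta$ for suitable $N$ and $\log(1/\eta')$ of order $B+\log(1/\eta)=O(\epsilon^{-5}\log n)$. For fixed $\epsilon$, the quadrature thus has polynomial size and is built in polynomial time.

### C.2 Restoring convexity

We have $a_0\ge e^{-B}$ and $|a_j|\le a_0$. Therefore $\hat a_0\ge a_0/2>0$, and

$$|\hat a_j/\hat a_0-a_j/a_0|\le4\eta e^B\le\gamma .$$

Put $\hat Z(R)=\log c_k+\log\hat{\mathbf E}e^{x^TRx}$. The first two derivatives of $Z_k$ in the direction $V$ are $a_1/a_0$ and $a_2/a_0-(a_1/a_0)^2$. Those of $\hat Z$ differ from them by at most $\gamma$ and $4\gamma$, respectively. Since $\hat Z(0)=Z_k(0)$ and $Z_k$ is convex, on the ball $\|R\|_1\le B$ we have

$$|\hat Z(R)-Z_k(R)|\le\gamma\|R\|_1,\qquad\nabla^2\hat Z(R)[V,V]\ge-4\gamma\|V\|_1^2\ge-4\gamma n^2\|V\|_F^2 .$$

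It follows that

$$G_k(R):=\hat Z(R)+\gamma\|R\|_1+2\gamma n^2\|R\|_F^2$$

is convex on the ball, and that

$$0\le G_k(R)-Z_k(R)\le(2\gamma+2\gamma n^2B)\|R\|_1\le\epsilon\|R\|_1/n .$$

This is (9).

## D Polynomial-Time Evaluation

Weak linear optimization over a convex body with known inner and outer balls reduces in polynomial time to weak membership [9, section 4.3]. We use the following consequence.

Let $\mathcal K$ be such a body, with a polynomial-time exact membership test for rational points. Let $F$ be concave and upper semicontinuous on $\mathcal K$, with $|F|\le M$. Suppose $F$ can be evaluated to $b$ bits at rational points in polynomial time. Then $\max_{\mathcal K}F$ can be computed to $b$ bits in time polynomial in $b$, the dimension, and the bit sizes of the balls and of $M$. To see this, apply the cited result to the body

$$\{(a,s):a\in\mathcal K,\ -M-1\le s\le F(a)\}.$$

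First apply this principle on the ball $\|R\|_1\le B$, where $G_k$ is given by an explicit formula of polynomial size. This evaluates $H_{\rm loc}(X)$, which lies in $[-2B,n]$. The pivots of a rational matrix are computed exactly by elimination, so $H_{\rm piv}$ and $H_{\rm cond}$ can be evaluated as well. The objective in (10) is upper semicontinuous, and its absolute value is at most $\|Q\|_1+n+2B$.

It remains to check the hypotheses on $\mathcal E_k$. The monomials $z_\tau$ with $|\tau|\le L+2$ span $\mathcal V$. Their Gram matrix under $u_k$ has explicit rational entries of the form $\binom md/\binom nd$. By elimination, choose a basis $b_0=1,b_1,\dots,b_r$ among them, and let $\mathcal G$ be its Gram matrix. Use $\mathcal L(b_1),\dots,\mathcal L(b_r)$ as coordinates.

Membership in $\mathcal E_k$ amounts to $n^{O(L)}$ rational linear and semidefinite inequalities, which can be tested exactly. By (8), $0\le\mathcal L(z_\tau z_iz_j)\le\mathcal L(z_\tau)$. All coordinates therefore lie in $[0,1]$, which gives an outer ball.

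For an inner ball, perturb the coordinates of $\mathbf E_{u_k}$ by a vector $e$, with $e_0=0$. The resulting functional is integration against the density

$$1+\sum_a(\mathcal G^{-1}e)_a\,b_a$$

with respect to $u_k$. This density is nonnegative when $\|\mathcal G^{-1}e\|_1\le1$. The functional is then a true expectation, and so belongs to $\mathcal E_k$. Since $\mathcal G^{-1}$ has polynomial bit size, this gives an inner ball whose radius has polynomial bit size.

Each $U_k(Q)$, and hence $Z_\epsilon(Q)$, can thus be computed in the time stated in Theorem 1.
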